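# A NECESSARY AND SUFFICIENT CONDITION FOR THE UNIVERSALITY OF CONTINUOUS LINEAR-PROGRAMMING PROBLEMS WITH TIME DELAYS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Since Bellman [1] introduced bottleneck problems, the aim of their theory has been to describe and construct optimal solutions as one does in ordinary linear programming. Tyndall [2] proved existence and duality under nonnegativity assumptions. Larsen and Polak [3] allowed a time delay in the constraints and constructed candidates which, under sign conditions, are optimal whenever they are feasible. They left open how to find optimal solutions otherwise.

Later work has been most successful for subclasses. Pullan [4] obtained piecewise analytic solutions of separated problems with piecewise analytic data and a bounded feasible set. Weiss [5] and Shindin and Weiss [6] gave finite algorithms for classes with constant coefficients, which do not include Bellman's general problem. Delays are usually assumed commensurable and then removed by subdividing the horizon [7], [8]. Necessary conditions for optimal control are also known without this assumption [9].

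In this paper we ask what the set of optimal solutions can be when there are several delays. Link two instants of the horizon if they differ by one of the delays. We show that if every instant is connected to infinitely many others, then bottleneck problems with constant nonnegative data are *universal*. That is, every nonempty closed convex set of functions with values in the unit cube is the projection of an optimal set. For given delays and a given cube, the matrices and the objective are fixed, and only the constant right-hand side varies. The condition on the delays is also necessary. For two delays it says that their ratio is irrational and their sum does not exceed the horizon.

For computable delays satisfying the condition, we also determine which sets arise from rational data. They are exactly those described by a computable list of linear inequalities. In particular, there is a problem with rational matrices and vectors and two algebraic delays which has optimal solutions, but no computable one.

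The closest earlier results known to us are of other kinds. De Loera and Onn [10] represent every rational polytope as a transportation polytope. Undecidability is known for discrete-time linear systems with nonconvex control sets [11], and for ordinary linear programs whose data are computable reals [12]. Here the sets represented are infinite-dimensional, while the problem is convex and has finitely many coefficients.

Several of our tools are borrowed. Lemma 1 uses the Euclidean reduction from the theory of functions and words with several periods [13], [14]. Lemma 3 is a rational variant of Fuller's chattering example [15]. Products are linearized as in McCormick [16], and the simulation of a machine by piecewise linear maps follows Siegelmann and Sontag [17]. The main step is to carry infinitely many values of an unknown function, through finitely many variables, to a place where they can be compared.

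## NOTATION

Vector inequalities and the positive part $v^+$ are taken componentwise. Row and column vectors are not distinguished, and $\mathbf 1$ is the vector of ones. We write $1_S$ for the indicator of a set $S$ and $|S|$ for its measure. Functions are bounded and measurable, and relations between them hold almost everywhere.

For $j=0,1,\dots$, the $j$th *window* and the mean of $u$ on it are

$$W_j=[2^{-j-1},2^{-j}),\qquad \langle u\rangle_j=2^{j+1}\int_{W_j}u\,dt .$$

A real number is *computable* if an algorithm approximates it to any prescribed accuracy.

## STATEMENT OF THE PROBLEM

We take the horizon as the unit of time and fix delays $\tau_1,\dots,\tau_p\in(0,1)$.

**Primal Problem:** Maximize $\int_0^1 a\,x(t)\,dt$ over the functions $x$ with values in $R^n$ which vanish for $t<0$ and satisfy, on $[0,1]$,

$$x(t)\ge 0,\qquad Bx(t)\le b+\int_0^t Cx(s)\,ds+\sum_{l=1}^p\int_0^t D_l\,x(s-\tau_l)\,ds. \tag{1}$$

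We call the problem *standard* if its data are constant and nonnegative, $b>0$, and $B$ is square and lower triangular with unit diagonal. Such data satisfy the sign assumptions of [2] and the assumption on $B$ in [3].

Fix $m\ge1$. The *output set* of a problem is the set of $(x_1,\dots,x_m)$ as $x$ ranges over its optimal solutions. Let $U$ be the set of measurable functions from $[0,1]$ to $[0,1]^m$, with the $L^2$ topology. A *rational functional* on $U$ is a finite sum

$$\ell(x)=c_0+\sum_k c_k\int_0^{q_k}x_{i_k}(t)\,dt$$

with rational $c_k$ and rational $q_k\in[0,1]$. By the separation theorem and the density of rational step functions, every closed convex $K\subset U$ has the form

$$K=\{x\in U:\ \ell_\nu(x)\le0,\ \nu=1,2,\dots\} \tag{2}$$

with rational functionals $\ell_\nu$. We call $K$ *effective* if the sequence $\ell_\nu$ can be chosen computable.

**Definition:** Points $s,t\in[0,1)$ are *linked* if $t-s$ is one of the *steps* $\pm\tau_1,\dots,\pm\tau_p$. The connected components of this graph are the *classes*. The graph distance is $d(s,t)$, and it is infinite between different classes.

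**Theorem 1:** The following statements about the delays are equivalent.

(i) Every class is infinite.

(ii) For each $m$ there are integer $a,B,C,D_1,\dots,D_p$ with this property: for every nonempty closed convex $K\subset U$, some real vector $b$ gives a standard problem with output set $K$.

(iii) For $m=1$, the set $K_0=\{x\in U: x(t)=x(1-t)\}$ is the output set of some problem (1), where the matrices are arbitrary and $a,b$ may depend on $t$.

**Theorem 2:** Suppose that every class is infinite and the delays are computable. A nonempty set $K\subset U$ is the output set of a standard problem with rational $a,b,B,C,D_l$ if and only if it is an effective closed convex set.

We shall use condition (i) in the following form.

**Lemma 1:** If every class is infinite, then every class is dense in $[0,1)$.

**Proof:** For a finite set $\Theta$ of positive numbers, define the $\Theta$-classes of $[0,L)$ in the same way. Suppose they are all infinite, and let $\tau=\min\Theta$. Then $L\ge2\tau$, since otherwise $(L-\tau)^+$ is linked to no point. Put

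$$L'=L-\tau,\qquad \Theta'=\{\tau\}\cup\{\theta-\tau:\theta\in\Theta,\ \theta\ne\tau\}.$$

Let $\pi(t)=t$ for $t<L'$ and $\pi(t)=t-\tau$ otherwise. Then $\pi(t)\in[0,L')$ is in the $\Theta$-class of $t$.

Points of $[0,L')$ that are $\Theta'$-linked lie in one $\Theta$-class, because $s$ and $s+\theta-\tau$ are both linked to $s+\theta$. Conversely, let $s,s+\theta\in[0,L)$. Then $s$, $s+\theta-\tau$, $\pi(s+\theta)$ lie in $[0,L')$, and consecutive ones are equal or $\Theta'$-linked. Thus $\pi$ maps each $\Theta$-class into a $\Theta'$-class. As $\pi$ is onto and at most two-to-one, the $\Theta'$-classes are infinite.

Repeating this reduction from the given delays, we obtain lengths $L_k$ and least delays $\theta_k$ with $L_{k+1}=L_k-\theta_k\ge\theta_k$. In particular, $\theta_k\to0$.

Let $\Gamma$ be a class. Each $\Gamma\cap[0,L_k)$ is nonempty and invariant under the steps $\pm\theta_k$ within $[0,L_k)$. Hence $\inf\Gamma=0$, and every multiple of $\theta_k$ in $[0,L_k)$ is in the closure of $\Gamma$. An open interval in $[0,L_k)$ that misses $\Gamma$ therefore has a translate in $[0,\theta_k)\subset[0,L_{k+1})$ that misses $\Gamma$. By induction, an open interval in $[0,1)$ missing $\Gamma$ has length at most $\theta_k$ for every $k$, and so is empty. ∎

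## REFORMULATION OF THE PROBLEM

It is easier to work with constraints of arbitrary sign and no objective.

**Definition:** A *system* has finitely many unknown functions $u_i$ on $[0,1]$, extended by zero for $t<0$, and finitely many constraints of three kinds:

(a) a rational bound on each $|u_i|$;

(b) weak linear inequalities, with constant rational coefficients, among $1$, $u_i(t)$, $u_i(t-\tau_l)$ and $\int_0^tu_i$;

(c) conditions $\int_0^1u_i=\beta_i$.

The real numbers $\beta_i$ are its *levels*, and everything else is its *form*. When the first $m$ unknowns are constrained to $[0,1]$, the system *defines* the set of all $(u_1,\dots,u_m)$ that extend to solutions.

**Lemma 2:** A nonempty set defined by a system is the output set of a standard problem. Its data $a,B,C,D_l$ are integer and depend only on the form, and $b$ is a rational affine function of the levels.

**Proof:** Put $\tau_0=0$ and $V_lu(t)=\int_0^tu(s-\tau_l)\,ds$. Write each auxiliary unknown as a rational multiple of the difference of two unknowns with values in $[0,1]$. Replace each term $u(t-\tau_l)$ by a new unknown $u'$ with $V_0u'=V_lu$. After a rational affine change, a level condition reads $\int_0^1u=\beta$ for a new unknown $u$ with values in $[0,1]$. It is equivalent to $V_0u\le\beta$ and $V_0(1-u)\le1-\beta$.

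The system now consists of inequalities with integer coefficients in the $u_i\in[0,1]$ and the $V_lu_i$. The levels occur only in the constant terms. Introduce nonnegative variables subject to

$$u_i+\bar u_i\le1,\qquad w_{li}\le1+V_lu_i,\qquad \bar w_{li}\le1+V_l\bar u_i,\qquad w_{li}+\tilde w_{li}\le2. \tag{3}$$

Maximize the integral of the sum of all the expressions $u_i+\bar u_i$, $w_{li}+\bar w_{li}$ and $w_{li}+\tilde w_{li}$. These are bounded by $1$, $2+(t-\tau_l)^+$ and $2$, respectively. The resulting bound on the objective is attained exactly when equality holds throughout (3).

In each inequality of the system, written as "$\le$ constant," substitute $\bar u_i-1$ for $-u_i$, $w_{li}-1$ for $V_lu_i$, and $\tilde w_{li}-1$ for $-V_lu_i$. Move the constants to the right. The coefficients are now nonnegative, and so is the right side, because the system has a solution. Add $u_1+\bar u_1$ on the left and $1$ on the right, and adjoin these rows to (3). The bound on the objective is still attained, and the optimal solutions correspond exactly to the solutions of the system.

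Let $B_0$ be the matrix on the left of all these rows. Add to each row a nonnegative slack variable with objective coefficient zero. Also add, for each original variable, the redundant upper bound $2$. Then $B=\begin{pmatrix}I&0\\B_0&I\end{pmatrix}$, and the problem is standard. ∎

We say that a condition can be *imposed* if we can add unknowns and constraints which are solvable exactly when it holds. A function $u^*$ is *available* if $u=u^*$ can be imposed. Unless stated otherwise, the form of the added constraints will not depend on the particular sets or sequences involved. Only the levels will. Two devices occur repeatedly.

*Gating.* Suppose $1_S$ is available and $|u|\le M$. Then $v=1_Su$ is equivalent to $|v|\le M1_S$ and $|v-u|\le M(1-1_S)$. Likewise, an inequality is restricted to $S$ by adding a large multiple of $1-1_S$ to its larger side. The indicator of $[\tau_l,1]$ is available, being a delayed constant.

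*Pinning.* Suppose the constraints admit $u=u^*$ and imply $u\le u^*$ (or imply $u\ge u^*$). Then the level $\int_0^1u=\int_0^1u^*$ forces $u=u^*$.

The next two sections prove the following result.

**Theorem 3:** Suppose that every class is infinite. For each $m$ there is a single form such that every nonempty closed convex $K\subset U$ is defined by a system of that form. If the delays are computable and $K$ is effective, the levels can be taken computable.

## DISCRETE TIME WITHIN CONTINUOUS TIME

**A Clock.** Let $\chi_r^*$ be the indicator of the union of the windows $W_j$ with $j\equiv r \pmod 5$. The index $r$ is read modulo 5.

**Lemma 3:** The functions $\chi_0^*,\dots,\chi_4^*$ are available, with rational levels.

**Proof:** Define a skew-symmetric matrix $Q$ by

$$(Q\zeta)_r=8(\zeta_{r+1}-\zeta_{r-1})+35(\zeta_{r+2}-\zeta_{r-2}).$$

Put $\zeta^*(t)=\int_0^t(t-s)\chi^*(s)\,ds$ and $w=Q\zeta^*$. Summing geometric series gives, for $r=0,\dots,4$,

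$$\dot\zeta_r^*(1)=\tfrac{16}{31}2^{-r},\qquad \zeta_r^*(1)=\tfrac{16}{31}2^{-r}-\tfrac{128}{341}4^{-r}.$$

We also have the scaling relation $w_{r+1}(t/2)=w_r(t)/4$. Therefore

$$62\,w(1)=(168,43,-291,-88,168),\qquad 248\,w(\tfrac12)=(168,168,43,-291,-88).$$

On $W_0$ the differences $\Delta_r=w_0-w_r$, $r=1,\dots,4$, are nonnegative at both ends and have second derivatives $8,35,-35,-8$. By strict concavity, $\Delta_3$ and $\Delta_4$ are positive in the interior. For $r=1,2$,

$$\Delta_r(t)\ge(t-\tfrac12)\big(2\Delta_r(1)-\ddot\Delta_r/4\big)>0$$

there, since $\Delta_1(1)=125/62$ and $\Delta_2(1)=459/62$. By scaling, $w_r$ is the unique largest component of $w$ inside $W_j$ when $j\equiv r$. Since $w_0$ is linear on $W_0$,

$$\int_0^1\chi^*w\,dt=\tfrac{105}{124}\sum_{j\ge0}8^{-j}=\tfrac{30}{31}.$$

Now take unknowns $\chi\ge0$ with $\sum_r\chi_r=1$. Let $\zeta(t)=\int_0^t(t-s)\chi(s)\,ds$, and require

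$$\zeta(1)=\zeta^*(1),\qquad \dot\zeta(1)=\dot\zeta^*(1),\qquad \mu\ge(Q\zeta)_r\ \text{ for all } r,\qquad \int_0^1\mu=\tfrac{30}{31}.$$

The choice $\chi=\chi^*$, $\mu=\chi^*w$ is a solution. For any solution, two integrations by parts and skew-symmetry give

$$\int_0^1(\chi-\chi^*)w=\int_0^1(\zeta-\zeta^*)Q\chi^*=\tfrac{30}{31}-\int_0^1\chi^*Q\zeta\ \ge\ 0.$$

The integrand on the left is nonpositive, and it vanishes only where $\chi=\chi^*$. Hence $\chi=\chi^*$. ∎

**Sequences.** We represent an unknown bounded sequence $(s_j)_{j\ge0}$ by the means $\langle u\rangle_j$ of an unknown function. A *relation* is a rational linear equation or weak inequality among $1$ and the $j$th and $(j+1)$th terms of finitely many sequences.

**Lemma 4:** A relation can be imposed for all $j$, using rational levels. The quantities $s_0$ and $\sum_j\delta^js_j$, for rational $0<\delta<1$, can be used in level conditions.

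**Proof:** We first impose $\langle v\rangle_j=\langle u\rangle_{j+1}$, where $|u|,|v|\le M$. Put $\psi_r=\chi_r^*v-2\chi_{r+1}^*u$, and require

$$\Big|\int_0^t\psi_r\Big|\le2M(\chi_r^*+\chi_{r+1}^*)(t)\quad(r=0,\dots,4),\qquad \int_0^1\psi_0=0.$$

These conditions hold exactly when $\psi_r$ has integral zero on each interval $W_{j+1}\cup W_j$ with $j\equiv r$. The last one accounts for $j=0$, and nothing is required of $\psi_4$ on $W_0$. This is the desired shift.

Taking $u=0$ imposes $\langle v\rangle_j=0$. Together with shifts and nonnegative slack functions, this gives every relation. If $v$ is the shift of $u$, then $\langle u\rangle_0=\int_0^1(2u-v)$. Finally, $\sum_j\delta^js_j=S_0$, where $S$ is the unique bounded solution of $S_j=s_j+\delta S_{j+1}$. ∎

**Lemma 5:** Let $G,g,M$ be rational, and let the vectors $s_j^*$ satisfy $s_{j+1}^*=(Gs_j^*+g)^+$ and $0\le s_j^*\le M\mathbf 1$.

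(a) The condition $s=s^*$ can be imposed with a form depending only on $G,g,M$. The levels that may be irrational are the components of $s_0^*$ and $\sum_{j\ge1}\delta^j\mathbf 1s_j^*$, for a fixed rational $\delta\in(0,1)$.

(b) If $s_0^*$ is rational, it can be imposed with rational levels, the form then depending also on $s_0^*$.

**Proof:** Choose $\delta$ with $\delta\sum_{i,k}|G_{ik}|\le1/4$. Consider the constraints

$$s_0=s_0^*,\qquad 0\le s_j\le M\mathbf 1,\qquad s_{j+1}\ge Gs_j+g, \tag{4}$$

$$0\le y_j\le2\cdot\mathbf 1,\qquad y_j\le\mathbf 1+\delta y_{j+1}G, \tag{5}$$

and the identity

$$\sum_{j\ge1}\delta^j\big[y_j(s_j-Gs_{j-1}-g)+(\mathbf 1-y_j+\delta y_{j+1}G)s_j\big]=\sum_{j\ge1}\delta^j(\mathbf 1s_j-y_jg)-\delta y_1Gs_0. \tag{6}$$

Under (4) and (5), every product on the left is nonnegative. Suppose the right side is zero. In a component where $y_j>0$, we get $s_j=Gs_{j-1}+g$. In a component where $y_j=0$, the factor multiplying $s_j$ is at least $1/2$, so $s_j=0$. Thus $s_j=(Gs_{j-1}+g)^+$, and $s=s^*$.

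Define $y_j^*$ to equal $\mathbf 1+\delta y_{j+1}^*G$ in the components where $s_j^*>0$, and zero in the others. These equations are a contraction on sequences with entries in $[0,2]$, so they have a solution. It satisfies (5), and (6) vanishes at $(s^*,y^*)$.

For (b), impose (4), (5) and the vanishing of the right side of (6). For (a), impose (4) and give $\sum_{j\ge1}\delta^j\mathbf 1s_j$ its value at $s^*$. The right side of (6) then vanishes at $(s,y^*)$. ∎

**Lemma 6:** For any set $E$ of indices, a relation can be imposed for just the $j\in E$, and the indicator of $\bigcup_{j\in E}W_j$ is available. The levels are computable if $E$ is.

**Proof:** Let $\sigma_j$ be the indicator sequence of $E$, and put

$$\xi_j=2\sum_{i\ge0}\sigma_{j+i}3^{-i-1},\qquad s_j^*=\big(3\xi_j,\ (3\xi_j-1)^+,\ (3\xi_j-2)^+\big).$$

Since $3\xi_j=2\sigma_j+\xi_{j+1}$, the second component of $s_j^*$ minus the third is $\sigma_j$. Hence $\xi_{j+1}$ is a fixed linear function of $s_j^*$, and Lemma 5(a) applies with fixed $G,g$ and $M=3$. A relation is restricted to $E$ by adding a large multiple of $1-\sigma_j$. The conditions $0\le u\le1$ and $\langle u\rangle_j=\sigma_j$ give the indicator function. ∎

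**Lemma 7:** Let $j_1,j_2,\dots$ be indices with $j_{k+1}\ge j_k+2$, and let $e_k$ be integers with $0\le e_k<j_{k+1}-j_k$. Put $t_k=2^{-j_k-1}$.

(a) For two unknown sequences, the conditions $s'_{j_k}=2^{e_k}s_{j_k}$ can be imposed.

(b) The indicator of $\bigcup_k(t_k,\ t_k+2^{-e_k}t_k)$ is available.

(c) If $e_k\ge j_k+2$ for all $k$, the function $\sum_k2^{-e_k}1_{W_{j_k}}$ is available.

The levels are computable if the sequences $j_k$ and $e_k$ are.

**Proof:** (a) Use Lemma 6 with auxiliary sequences $P,P'$. Require $P=s$ and $P'=s'$ at $j_k$. Require $P_{j+1}=2P_j$ and $P'_{j+1}=P'_j$ for $j_k\le j<j_k+e_k$, and $P=P'$ at $j_k+e_k$. The bound for $s'$ serves for both auxiliary sequences.

(b) Let $0\le u\le1$ vanish outside the windows $W_{j_k}$, and impose $2^{e_k}\langle u\rangle_{j_k}=1$. Among these functions, the stated indicator makes $\int_0^tu$ largest for every $t$. Pin this integral.

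(c) Let $F(t)=\int_0^tv$, where $|v|\le1$ and $v=0$ on every $W_{j_k}$. Impose $2^{e_k}\langle F\rangle_{j_k}=1$. A solution is obtained by taking $v=2^{j_k+2}(2^{-e_k}-2^{-e_{k+1}})$ on $W_{j_k+1}$ and zero elsewhere. Every solution has $F=2^{-e_k}$ on $W_{j_k}$, and it remains to gate $F$. ∎

## SAMPLING THROUGH THE DELAYS

We now prove Theorem 3. Let $x\in U$ be the first $m$ unknowns and put $z_i(t)=\int_0^tx_i$ for $1\le i\le m$. Put also $z_0=1$. We shall copy each value $z_i(q)$ needed in (2), approximately, into a window. The routes of different copies overlap, and most of the work goes into separating them.

**The List of Samples.** Arrange that every functional in (2) is listed infinitely often. Clearing denominators and repeating terms, write

$$\ell_\nu(x)-2^{-\nu}=\frac1{n_\nu}\sum_{k\in I_\nu}\sigma_k\,z_{i_k}(q_k). \tag{7}$$

Here $n_\nu$ is a positive integer, $\sigma_k=\pm1$, and $I_1,I_2,\dots$ are consecutive nonempty finite blocks of positive integers. For $k\in I_\nu$, let $\kappa_k$ be the number of elements of $I_\nu$, and let $\eta_k=2^{-\nu}/\kappa_k$.

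**Distance Functions.** The additive group generated by the delays is free abelian of finite rank. Fix a basis, and let $\mathcal H$ consist of the integer coordinate maps, their negatives, and $0$. Choose an integer $N\ge3$ with $|h(\theta)|\le N/3$ for every step $\theta$ and every $h\in\mathcal H$.

If the step $\theta$ is given length $N+h(\theta)$, the shortest path from $s$ to $t$ in one class has length

$$d_h(s,t)=N\,d(s,t)+h(t-s),\qquad\text{and}\qquad \tfrac23Nd\le d_h\le\tfrac43Nd. \tag{8}$$

For a function $f$ with values in $\{1,\frac12,\frac14,\dots\}$, put

$$f^{h}(t)=\inf_s\,2^{d_h(s,t)}f(s),$$

where $s$ ranges over the class of $t$.

**Lemma 8:** If $f$ is available, so are $f^h$ and the indicator of $\{f^h<1\}$.

**Proof:** Require $0\le c\le f$, and $c(t+\theta)\le2^{N+h(\theta)}c(t)$ whenever $t$ and $t+\theta$ lie in $[0,1)$. These are gated inequalities with delays. The function $f^h$ satisfies them. Iterating along the countably many sequences of steps shows that every solution has $c\le f^h$, so $c$ can be pinned.

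Since $f^h$ takes no value in $(\frac12,1)$, the indicator of $\{f^h=1\}$ is the least function $u$ with $u\ge0$ and $u\ge2f^h-1$. It can be pinned too. ∎

**Choice of the Sources.** Start with $j_1=1$ and $R_0=\delta_0=1$. Given $j_k$, put $t_k=2^{-j_k-1}$. The class of $t_k$ is dense by Lemma 1, and balls for $d$ are finite. We can therefore choose a point $t_k+\gamma_k$ of this class with

$$|t_k+\gamma_k-q_k|<\eta_k/3,\qquad R_k:=d(t_k,t_k+\gamma_k)\ge\max(j_k+2,\ 2R_{k-1}). \tag{9}$$

Next choose an integer $e_k\ge\kappa_k$, and put $\varepsilon_k=2^{-e_k}t_k$ and $J_k=(t_k,t_k+\varepsilon_k)$. Let $X_k$ be the set of points within graph distance $10R_k$ of $J_k$. We take $e_k$ so large that:

(A) a sequence of at most $10R_k$ steps, started at any point of $J_k$, stays in $[0,1)$ if and only if it does so when started at $t_k$;

(B) distinct points of $J_k$ have graph distance greater than $10R_k$;

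(C) $\varepsilon_k<\eta_k/3$ and $|X_k|\le\delta_{k-1}/2$.

This is possible because only finitely many sequences of steps are involved, and $[0,1)$ is open on the right. By (A), $X_k$ is a finite union of translates of $J_k$, and $d(s,s+\gamma_k)=R_k$ for all $s\in J_k$.

Choose a positive rational $\delta_k$ smaller than $\delta_{k-1}/2$, $\eta_k\varepsilon_k/3$ and $2^{-10NR_k}$. Make it also smaller than the distance between any two distinct endpoints of the translates forming $X_1,\dots,X_k$. Finally, put $j_{k+1}=j_k+e_k+10NR_k+1$. These choices give

$$\sum_{i>k}|X_i|\le\delta_k\le2^{-k}. \tag{10}$$

Let $J=\bigcup_kJ_k$. By Lemma 7, $1_J$ is available. So is any function equal to $1$ off $J$ and to $2^{-e'_k}$ on $J_k$, for integers $R_k\le e'_k\le10NR_k$.

**Removal of Overlaps.** Let $f=2^{-10NR_k}$ on $J_k$ and $f=1$ off $J$. Using $h=0$, define

$$H=\{t\in J:\ f^0(t)<f(t)\}.$$

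A point $t\in J_k$ lies in $H$ exactly when

$$d(s,t)<10(R_i-R_k)\quad\text{for some } i>k \text{ and } s\in J_i. \tag{11}$$

By (A), $H$ is open, and by (10), $|H\cap J_k|\le\delta_k$.

We need $1_H$ to be available. The available function $1_J(f-f^0)$ is positive exactly on $H$, but it is not bounded away from zero there. We recover the indicator from a derivative. Require

$$\varphi(t)=\int_0^tv,\qquad |v|\le u\le1,\qquad 0\le\varphi\le1_J(f-f^0). \tag{12}$$

Let $H^\circ$ be the largest open subset of the line for which $H^\circ\setminus H$ is null. Then $H\subset H^\circ\subset J$. Let $\varphi^*(t)$ be the Euclidean distance from $t$ to the complement of $H^\circ$.

Every $\varphi$ in (12) has Lipschitz constant at most $1$ and vanishes off $H^\circ$, so $\varphi\le\varphi^*$. Conversely, $\varphi^*$ is admissible, since on $H\cap J_k$

$$\varphi^*\le\delta_k/2\le f/2\le f-f^0 .$$

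We may thus pin $\varphi$ to $\varphi^*$. Then $|v|=1_H$ almost everywhere, and we may pin $u$ to $1_H$.

Put $A_k=J_k\setminus H$ and $A=\bigcup_kA_k$, so that $1_A$ is available. If $s\in A_i$ and $t\in A_k$ are distinct and $i\ge k$, then $d(s,t)\ge5R_i$. This follows from (B) when $i=k$, and from (9) and (11) when $i>k$. Consequently,

$$\text{the balls }\ \{t: d(s,t)\le2R_k\},\quad s\in A_k,\ k\ge1,\ \text{ are pairwise disjoint.} \tag{13}$$

**Marking the Targets.** For $h\in\mathcal H$, apply Lemma 8 to the function equal to $2^{-NR_k-h(\gamma_k)-1}$ on $A_k$ and to $1$ off $A$. We obtain the indicator of

$$S_h=\{t:\ d_h(s,t)\le NR_k+h(\gamma_k)\ \text{ for some } k \text{ and } s\in A_k\}.$$

Using $h=0$ and the values $2^{-NR_k}$, we also obtain the indicator of

$$S'=\{t:\ d(s,t)<R_k\ \text{ for some } k \text{ and } s\in A_k\}.$$

The indicator of $Z=\bigcap_hS_h\setminus S'$ is therefore available. We claim that

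$$Z=\bigcup_k(A_k+\gamma_k). \tag{14}$$

By (8), the inequality defining $S_h$ implies $d(s,t)\le2R_k$. By (13), a point $t\in Z$ thus has the same $s$ and $k$ for all $h$. Since $t\in S_0\setminus S'$, we have $d(s,t)=R_k$. The other inequalities become $h(t-s)\le h(\gamma_k)$ for every $h\in\mathcal H$, which forces $t-s=\gamma_k$. Conversely, for $s\in A_k$ the point $s+\gamma_k$ lies in every $S_h$, and by (13) it is not in $S'$. This proves (14).

**Carrying the Samples.** For $i=0,\dots,m$, introduce an unknown $y_i$ with values in $[0,1]$. Require $y_i=z_i$ on $Z$, and

$$|y_i(t)-y_i(t-\tau_l)|\le2-1_{S_0}(t)-1_{S_0}(t-\tau_l),\qquad l=1,\dots,p. \tag{15}$$

Thus $y_i$ agrees at linked points of $S_0$. By (13), the connected components of $S_0$ are the balls of radius $R_k$ about the points $s\in A_k$. By (14), each contains exactly one point of $Z$. Hence these constraints are solvable for every $x\in U$, and every solution satisfies

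$$y_i(s)=z_i(s+\gamma_k)\quad\text{for almost all } s\in A_k .$$

Let $Y_{ik}$ be the mean of $y_i$ on $J_k$. Since $z_i$ has Lipschitz constant at most $1$,

$$|Y_{ik}-z_i(q_k)|\le|t_k+\gamma_k-q_k|+\varepsilon_k+|H\cap J_k|/\varepsilon_k\le\eta_k. \tag{16}$$

**Testing the Inequalities.** We have $\langle1_Jy_i\rangle_{j_k}=2^{-e_k}Y_{ik}$. Lemma 7(a), with exponents $e_k-\kappa_k$, gives sequences $s^i$ with $s^i_{j_k}=2^{-\kappa_k}Y_{ik}$. Introduce a sequence $r$ with $|r_j|\le1$ and $r_0=0$, and require

$$\begin{aligned}
&r_{j+1}=r_j &&\text{if $j$ is not one of the } j_k,\\
&r_{j+1}=r_j+\sigma_ks^{i_k}_j &&\text{if $j=j_k$ and $k$ is not last in its block},\\
&r_j+\sigma_ks^{i_k}_j\le0,\quad r_{j+1}=0 &&\text{if $j=j_k$ and $k$ is last in its block}.
\end{aligned}$$

This is a fixed finite list of relations, each on a prescribed set of indices, so Lemma 6 applies. The partial sums are at most $\kappa_k2^{-\kappa_k}\le1$ in absolute value. The relations are therefore solvable exactly when

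$$\sum_{k\in I_\nu}\sigma_kY_{i_kk}\le0\quad\text{for every }\nu. \tag{17}$$

By (7) and (16), the left side of (17), divided by $n_\nu$, lies between $\ell_\nu(x)-2^{1-\nu}$ and $\ell_\nu(x)$. Thus every $x\in K$ extends to a solution. Conversely, a solution has $\ell_\nu(x)\le2^{1-\nu}$ for all $\nu$. Since each functional is listed infinitely often, $x\in K$.

We have used a fixed finite number of constructions, and $K$ has entered only through their levels. This proves the first assertion of Theorem 3.

**Computability of the Levels.** Suppose the delays are computable and $K$ is effective. Fix a finite list generating the rational linear relations among $1,\tau_1,\dots,\tau_p$. With it, equality and order between rational combinations of these numbers are decidable. All the choices above can then be made by an algorithm, so the levels from Lemmas 6 and 7 are computable.

The remaining levels are the integrals of the functions pinned in this section. Repeat their definitions using only $J_1,\dots,J_k$. Apart from $\varphi^*$, this gives step functions with values in $[0,1]$ whose integrals can be computed. They agree with the true functions outside $\bigcup_{i>k}X_i$. Indeed, $J_i$ acts directly only within distance $10R_i$. It also removes points of an earlier $J_{k'}$, but by (11) these lie within distance $10(R_i-R_{k'})$ of $J_i$, and their removal acts only within a further distance $2R_{k'}$. By (10), the error in each integral is at most $2^{-k}$.

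Let $H_k^\circ$ and $\varphi_k^*$ be the corresponding approximations to $H^\circ$ and $\varphi^*$. Every component of the complement of $H_k^\circ$ is longer than $\delta_k$, whereas $|H^\circ\setminus H_k^\circ|\le\delta_k$. Hence $\varphi_k^*\le\varphi^*\le\varphi_k^*+2\delta_k$, and $\int\varphi^*$ is computable as well. This completes the proof of Theorem 3. ∎

## THE CONDITION ON THE DELAYS

**Proof of Theorem 1:** Theorem 3 and Lemma 2 show that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (iii) holds and that some class $\Gamma$ is finite. For all small $\varepsilon>0$, the translate $\Gamma+\varepsilon$ is also a class. We can therefore choose a short open interval $I$ so that $S=\Gamma+I$ is a union of classes and is disjoint from $1-S$.

For a feasible $x$, put $z(t)=\int_0^tx$. Let $\Psi(x)\in R^\omega$ list the values of $z$ at the finitely many endpoints of $S$. Choose $\omega+2$ linearly independent members of $K_0$ supported in $S\cup(1-S)$, and extend each to an optimal solution. By Radon's theorem, there are convex combinations $x,x'$ of disjoint subfamilies of these solutions with $\Psi(x)=\Psi(x')$. Both are optimal. Their first components are distinct and symmetric, and hence differ on a subset of $S$ of positive measure.

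Let $x''$ equal $x$ on $S$ and $x'$ elsewhere. Since $\Psi(x)=\Psi(x')$, its integral equals $z$ on $S$ and $z'$ elsewhere. The constraint (1) at time $t$ involves only $x(t)$, $z(t)$ and the $z(t-\tau_l)$. Each $t-\tau_l$ is negative or in the class of $t$. Hence $x''$ is feasible.

The function equal to $x'$ on $S$ and $x$ elsewhere is feasible for the same reason. The two objective values add up to twice the optimum, so $x''$ is optimal. But its first component is not symmetric, which contradicts (iii). ∎

## PROBLEMS WITH RATIONAL DATA

**Lemma 9:** A set defined by a system with computable levels is also defined by a system, of another form, with rational levels.

**Proof:** It suffices to impose, with rational levels, that a sequence be constantly equal to a given computable $\beta\in[0,1]$. The function $u'$ representing that sequence has integral $\beta$. After rescaling, a condition $\int u=\beta$ can then be replaced by $\int(u-u')=0$.

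Counter machines can perform any computation [18]. Take one which runs forever and prints a binary expansion of $\beta$. Its instructions increment a counter, decrement a counter or branch if it is zero, or print a digit. Encode its state by the following numbers in $[0,1]$:

- the indicators $\alpha_k$ of the current instruction;
- $c_i=2^{-n}$ when the $i$th counter holds $n$;
- the binary fraction $\gamma$ printed so far, and $\rho=2^{-n}$ when $n$ digits have been printed.

The number $o_i=(2c_i-1)^+$ indicates whether the $i$th counter is zero. Each coordinate of the next state is a rational linear combination of the present coordinates and of products

$$\alpha_kv=(\alpha_k+v-1)^+,\qquad \alpha_ko_iv=(\alpha_k+o_i+v-2)^+,$$

where $v$ is a coordinate or $1$. One move is thus a composition $\Phi_3\Phi_2\Phi_1$ of rational maps of the form $s\mapsto(Gs+g)^+$. The first appends the $o_i$, the second appends the products, and the third forms the new state.

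The map $(s^1,s^2,s^3)\mapsto(\Phi_3s^3,\Phi_1s^1,\Phi_2s^2)$ has the same form. Start it at $(s,\Phi_1s,\Phi_2\Phi_1s)$, where $s$ is the initial state. After $j$ iterations, its first block is the state after $\lceil j/3\rceil$ moves. By Lemma 5(b), this orbit can be imposed with rational levels. A constant sequence lying between $\gamma_j$ and $\gamma_j+\rho_j$ for all $j$ is necessarily $\beta$. ∎

**Proof of Theorem 2:** Sufficiency follows from Theorem 3, Lemma 9 and Lemma 2.

For necessity, consider a standard problem with rational data and output set $K\subset U$. Since $x\le Bx$, Gronwall's inequality gives a rational bound $M$ for all feasible $x$. Give $\mathcal X=\{x:0\le x\le M\mathbf 1\}$ the metric $\max_t|\int_0^t(x-x')|$. This space is compact, and rational step functions provide explicit finite $\varepsilon$-nets. Integrating (1) over all rational intervals expresses feasibility as a computable list of inequalities $F(x)\le0$. The functionals $F$ are computable and have known Lipschitz constants.

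The optimal value can be approached computably from below. To see this, average a feasible $x$ over a uniform grid of mesh $\lambda$. This preserves the objective and violates (1) by at most $O(\lambda)$. Multiplying by $1-\varepsilon$ gains the margin $\varepsilon b>0$. For small $\lambda$, a rational perturbation then gives a nonnegative step function satisfying the second inequality of (1) with a positive margin. Such step functions can be enumerated, and the supremum of their objective values is the optimum.

Adjoin the requirements that the objective be at least each of these values. The optimal set is then $\{x\in\mathcal X:F_k(x)\le0\text{ for all }k\}$ for a computable sequence $F_k$. By compactness, a rational functional $\ell$ is negative on $K$ if and only if, for some $k$,

$$\min_{\mathcal X}\ \max(F_1,\dots,F_k,-\ell)>0 .$$

These minima are computable, so the functionals negative on $K$ can be enumerated. As $K$ is closed and convex, they describe it in the form (2). ∎

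## A SPECIAL CASE

With one delay, as in [3], every class is finite, so the problem is never universal. For two delays there is a sharp threshold.

**Theorem 4:** For $p=2$, the statements of Theorem 1 hold if and only if $\tau_1/\tau_2$ is irrational and $\tau_1+\tau_2\le1$.

**Proof:** If the ratio is rational, each class lies in a translate of a discrete group and is finite. Suppose it is irrational. Rotation by $\tau_1$ on the circle $[0,\tau_1+\tau_2)$ sends $t$ to $t+\tau_1$ or $t-\tau_2$.

If $\tau_1+\tau_2\le1$, every class meets $[0,\tau_1)$ and so contains a whole orbit. If $\tau_1+\tau_2>1$, linked points are consecutive on an orbit. Every orbit visits $[1,\tau_1+\tau_2)$ in both directions, so every class is finite. ∎

**Remark:** The general condition cannot be tested on pairs. Let $\xi>0$ satisfy $\xi+\xi^2+\xi^3=1$, and take the delays $1-\xi$, $1-\xi^2$, $1-\xi^3$. Any two have sum greater than $1$. However, $2(1-\xi)<1$, and the reduction in Lemma 1 reproduces the same configuration scaled by $\xi$. The last paragraph of that proof then shows that every class is dense.

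## CONCLUDING REMARKS

**Convex Programming.** A lower semicontinuous convex functional on a nonempty closed convex subset of $U$ has a nonempty closed convex set of minimizers. Under condition (i), this set is the output set of a standard problem. Time-varying coefficients, distributed delays and nonlinear convex constraints therefore produce no solution sets in $U$ beyond those produced by constant nonnegative matrices. Taking $K$ to be a single function shows that these problems guarantee no regularity of optimal solutions beyond boundedness and measurability.

**Computational Aspects.** The argument for Theorem 2 shows that the optimal value of a rational standard problem with computable delays is computable. It also yields feasible step functions whose values are arbitrarily close to the optimum. The appendix shows that an exact optimal solution may nevertheless be impossible to compute, so no method can extend the constructions of [3] to all such problems.

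**Scope.** Our representation is exact, but no stability under perturbation of $b$ is claimed, and we have not tried to minimize the size of the matrices. When some class is finite, Theorem 1 excludes universality but does not supply an algorithm.

## APPENDIX

### AN EXAMPLE

Take $m=1$, $\tau_1=1/2$ and $\tau_2=\sqrt2-1$. By a theorem of Kleene [19], there are disjoint recursively enumerable sets $E_0,E_1$ of indices such that no computable set contains $E_1$ and misses $E_0$. Let

$$K=\{x\in U:\ \langle x\rangle_j\le0\text{ for }j\in E_0,\quad \langle x\rangle_j\ge1\text{ for }j\in E_1\}.$$

This set is nonempty and effective. By Theorems 2 and 4, it is the output set of a standard problem with rational $a,b,B,C,D_1,D_2$.

Suppose that, for some optimal solution, an algorithm computed $\int_0^qx_1\,dt$ to any prescribed accuracy for every rational $q$. We could then compute rationals $r_j$ with $|r_j-\langle x_1\rangle_j|<1/4$. The computable set $\{j:r_j>1/2\}$ would contain $E_1$ and miss $E_0$, which is impossible. Thus the problem has optimal solutions, but none of them is computable, even in integrated form.
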